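# Garbage In, Privacy Out: Oracle-Efficient Agnostic Learning with Private Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an agnostic learning algorithm whose predictions are differentially private, and which accesses its hypothesis class only through weighted empirical risk minimization (ERM). The algorithm attaches pseudo rewards to a bootstrap sample of its data and refits repeatedly. The pseudo rewards are a weighted average of the previous fits plus garbage, whose variance is proportional to the weight. We name the algorithm Gipo, for *garbage in, privacy out*. For any class of VC dimension $d$, Gipo makes an $\varepsilon$-private prediction with excess error $\alpha$ from $\tilde O(d/\alpha^2 + d/(\alpha\varepsilon))$ examples, which is optimal up to logarithmic factors. This rate was previously attained only in time exponential in $d$, and the best bound for a reduction to ERM was $\tilde O(d/(\alpha^3\varepsilon))$. The result extends to multiclass prediction, adaptive queries, and uniform stability.

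## 1 Introduction

In *private prediction* (Dwork and Feldman, 2018), a learner holds a sensitive sample, such as patient records, and labels query points for its users. The model is never published. Only the answers are, and they must be differentially private (Dwork et al., 2006). Every class of finite VC dimension can be learned through this interface. In contrast, even thresholds on the real line cannot be learned privately if the model is released (Alon et al., 2019).

*Uniform stability* (Bousquet and Elisseeff, 2002) is a weaker requirement. Replacing one example may change the distribution of any prediction by at most $\gamma$. We study both requirements in the *agnostic* setting, where the error should be within $\alpha$ of the best error in a class of VC dimension $d$.

Two strategies are known. The first is *aggregation*, which runs ERM on disjoint parts of the sample and combines the results. It is as easy to implement as non-private learning, but it wastes data. It uses $O(d/(\alpha^2\gamma))$ examples for stability and $\tilde O(d/(\alpha^3\varepsilon))$ for privacy (Dwork and Feldman, 2018).

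The second is *enumeration*, which lists all labelings of a subsample and selects one by the exponential mechanism. In this way, Dagan and Feldman (2020) obtained $\tilde O(d/\alpha^2 + d/(\alpha\gamma))$ for stability, and Li et al. (2025) obtained $\tilde O(d/\alpha^2 + d/(\alpha\varepsilon))$ for privacy. Both rates are optimal up to logarithms. However, the list has size exponential in $d$. To our knowledge, it has remained open whether either rate can be reached by an efficient reduction to ERM.

We settle this question with an algorithm that uses pseudo rewards, as in bandits. The Giro algorithm of Kveton et al. (2019) explores by attaching pseudo rewards to observed contexts and refitting its model. Its key feature is that the amount of garbage grows *linearly* with the amount of signal. This supplies enough variance at every scale, and it preserves the order of the arms. We show that a similar linear rule makes both the privacy cost and the accuracy cost of pseudo rewards independent of their scale.

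This paper has three results. First, we design Gipo and prove that its fits stay nearly optimal while they come to agree with each other. Second, we prove that Gipo is private and has near-optimal sample complexity. It needs no public data and no structure in the class. Third, we derive an oracle-efficient uniformly stable learner with near-optimal sample complexity.

## 2 Setting

We write $[n] = \{1,\dots,n\}$. For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|$ is the corresponding norm. The symbols $G$ and $G_i$ denote matrices of independent standard normal entries.

The learner receives a sample $S = ((x_i,y_i))_{i=1}^n$ of $n \ge 4$ contexts $x_i\in\mathcal X$ with labels $y_i\in[K]$, where $K\ge2$. The class $\mathcal H\subseteq[K]^{\mathcal X}$ has Natarajan dimension $d\ge1$, which is the VC dimension when $K=2$. By Natarajan's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 29), $\mathcal H$ labels any $n$ contexts in at most $e^L$ ways, where
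$$L = d\log(nK^2).$$
We make the usual measurability assumptions and use exact real arithmetic.

An *oracle* takes a list of contexts, each with a reward vector in $\mathbb R^K$, and returns a hypothesis with the highest total reward. It breaks ties by a fixed rule. For $K=2$, this is ERM with non-negative example weights.

Two samples are *neighbors* if they differ in one position. Two random variables are *$(\varepsilon,\delta)$-close* if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A learner that answers $q$ queries is *$(\varepsilon,\delta)$-private* if its answers on any two neighbors are $(\varepsilon,\delta)$-close, for every adaptive choice of the queries. It is *$\varepsilon$-private* if this holds with $\delta=0$. It is *$\gamma$-uniformly stable* if its answers to any one query on any two neighbors are within $\gamma$ in total variation. We assume that $\varepsilon,\gamma\in(0,1]$.

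For accuracy, $S$ is drawn i.i.d. from an unknown distribution $P$. We define $\mathrm{err}(h) = P(h(x)\ne y)$ and $\mathrm{dis}(h,h') = P(h(x)\ne h'(x))$, and write $\mathrm{err}_S$ and $\mathrm{dis}_S$ for their empirical versions. The error of a learner given $S$ is the probability that it mislabels a fresh example, over that example and its own randomness. Its *excess error* is this error minus $\inf_{h\in\mathcal H}\mathrm{err}(h)$.

## 3 General Private Voting

We start with a standard template (Nissim et al., 2007; Papernot et al., 2018), which answers queries by a noisy vote.

**Algorithm 1: Private voting.**

1. **Inputs:** voters $g_1,\dots,g_N\in\mathcal H$ and noise level $\nu$
2. **For** each query $x$:
3. &emsp; Draw $\xi_1,\dots,\xi_K$ independently from $\mathcal N(0,\nu^2)$
4. &emsp; Answer $\arg\max_{c\in[K]}\, |\{i : g_i(x)=c\}| + \xi_c$

If each example affects only one voter, a moderate $\nu$ ensures privacy. The difficulty is in training the voters.

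### 3.1 Constant Excess Error

The obvious choice is to run ERM on $N$ disjoint parts of the sample. This fails even when every voter is optimal.

**Lemma 1.** *Suppose that the voters are trained by ERM on disjoint parts of $S$, with ties broken uniformly at random. There is a problem where every hypothesis has error $2/3$, while the expected error of Algorithm 1 is at least $1 - e^{-N/72} - e^{-N^2/(144\nu^2)}$.*

*Proof.* Take three equally likely contexts, all with label 1. For $i\in[3]$, let $h_i$ predict 1 on context $i$ and 2 elsewhere. By symmetry, the voters are independent and uniform on $\{h_1,h_2,h_3\}$. By Hoeffding's inequality, label 1 gets at least $5N/12$ votes with probability at most $e^{-N/72}$. Otherwise it wins only if $\xi_1-\xi_2\ge N/6$, which has probability at most $e^{-N^2/(144\nu^2)}$. ∎

This weakness of voting is known (Liu et al., 2021). To avoid it, all voters must be close to the *same* good hypothesis, and they must be coordinated privately.

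## 4 Garbage In, Privacy Out

We coordinate the voters through pseudo rewards. In Giro, $s$ observations come with $as$ zeros and $as$ ones, so the resampled sum has a variance proportional to $as$. Our garbage is Gaussian and obeys a similar proportion. A signal of weight $w$ comes with garbage of variance $bw$, for a large rate $b$.

### 4.1 Algorithm Gipo

Gipo draws $m$ contexts $\tilde x_1,\dots,\tilde x_m$ from $S$ with replacement. We call them *anchors*. We represent $h$ by the matrix $z(h)\in\{0,1\}^{m\times K}$, whose row $j$ has a single one, in column $h(\tilde x_j)$. Let $J(h)$ be the number of examples in $S$ that $h$ labels correctly. For pseudo rewards $u\in\mathbb R^{m\times K}$, let
$$F(u) = \max_{h\in\mathcal H}\; J(h) + \langle u, z(h)\rangle ,$$
and let $\mathrm{fit}(u)$ be the maximizer. It is computed by one oracle call.

The parameters of Gipo do not depend on $d$. They are
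$$T = \lceil\log_2(n/\varepsilon)\rceil,\qquad \ell = \log(10T^2nK/\delta),\qquad r = \lceil n/\varepsilon\rceil,$$
$$b = \frac{24T\sqrt\ell}{\varepsilon},\qquad B = 4T^2b,\qquad \sigma = \frac{1}{8\varepsilon\sqrt\ell},\qquad w_k = 2^{k-T-1}\frac{\sigma^2}{B},$$
$$N = \lceil 20\ell\sqrt q\rceil,\qquad \nu = 5\sqrt{q\ell},\qquad m = N\left\lfloor\frac{\varepsilon n}{12N}\right\rfloor .$$
If $m=0$, Gipo always answers 1. Otherwise it runs Algorithm 2, where every Gaussian matrix is drawn afresh.

**Algorithm 2: Gipo.**

1. Draw the anchors $\tilde x_1,\dots,\tilde x_m$
2. $f\gets z(\mathrm{fit}(0))$
3. **For** $t=1,\dots,T$:
4. &emsp; $u\gets w_tf+\sqrt{Bw_t}\,G$ &emsp; ▷ Outer pseudo rewards
5. &emsp; $f\gets z(\mathrm{fit}(u))$ &emsp; ▷ Restart from one fit
6. &emsp; **For** $k=1,\dots,t$:
7. &emsp;&emsp; $v\gets w_kf+\sqrt{bw_k}\,G$ &emsp; ▷ Inner pseudo rewards
8. &emsp;&emsp; $f\gets\frac1r\sum_{i=1}^r z(\mathrm{fit}(u+v+\sqrt{bw_k}\,G_i))$ &emsp; ▷ Average of refits
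9. $u\gets w_{T+1}f+\sigma G$ &emsp; ▷ Final pseudo rewards
10. Split $[m]$ into $N$ consecutive blocks $I_1,\dots,I_N$ of equal size
11. For all $i\in[N]$, set $g_i\gets\arg\max_{h\in\mathcal H}\sum_{j\in I_i}u_{j,h(\tilde x_j)}$ &emsp; ▷ Voters
12. Answer the queries by Algorithm 1

The voters never see a true label. They are trained only on the final pseudo rewards, which are mostly garbage.

### 4.2 Informal Justification

This section gives intuition, and the proofs are in the appendices. Define $V(f) = m-\|f\|^2$. If $f$ is the average of $z(h)$ over some fits, then $V(f)$ is the expected number of anchors on which two independent draws from those fits disagree. Since $\|z(h)\|^2=m$ for all $h$,
$$\langle f,z(h)\rangle = \|f\|^2+\tfrac12V(f)-\tfrac12\|z(h)-f\|^2. \tag{1}$$

*The garbage hides the data.* With garbage of standard deviation $s$, changing one example moves the expected fit by at most $1/s$ in norm, regardless of $m$. In line 7, the signal thus moves by about $w/\sqrt{bw}$, and it is masked by noise of size $\sqrt{bw}$. The ratio is $1/b$ for every weight $w$.

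*The garbage nearly preserves the order of the hypotheses.* Under pseudo rewards $wf+\sqrt{bw}\,G$, a hypothesis at distance $\rho$ from $f$ gains about $\rho\sqrt{bwL}$ from the garbage, at most. By (1), it loses $w\rho^2/2$ from the signal. The net gain is of order $bL$ at most, again for every $w$.

So we can double $w$ from a negligible value to nearly $1/\varepsilon$, and pay the same price at each step. Feeding back an average does not by itself make the fits agree, because ties between distant hypotheses can persist. For this reason, each round restarts from a single fit, which has $V(f)=0$. That fit is unstable, but it enters with a weight too small to reveal anything. The outer garbage is fixed within the round and breaks the ties. The inner garbage then has only a second-order effect, proportional to its variance, and the signal absorbs it.

## 5 Analysis

Section 5.1 shows that the fits are nearly optimal and nearly equal. Section 5.2 states the guarantees of Gipo, and Section 5.3 discusses them.

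### 5.1 Pseudo Rewards

**Theorem 1.** *Fix any sample and any anchors. Let $f$ be the average that is used in line 9, and let $h$ be drawn uniformly from the $r$ fits that form it. Then*
$$\mathbb E\Big[\max_{h'\in\mathcal H}J(h')-J(h)\Big]+w_T\,\mathbb E[V(f)]\le 6TBL .$$

*Proof.* See Appendix A. ∎

Up to logarithms, both $B$ and $w_T$ are of order $1/\varepsilon$. So the final fits make $\tilde O(d/\varepsilon)$ more mistakes on $S$ than the best hypothesis, and they disagree on only $\tilde O(d)$ anchors.

### 5.2 Private Prediction

**Theorem 2.** *For any $\delta\in(0,1)$ and $q\ge1$, Gipo is $(\varepsilon,\delta)$-private for $q$ queries and makes $O(T^2n/\varepsilon)$ oracle calls. For any $P$ and $\beta\in(0,1)$, with probability at least $1-\beta$ over $S$, its excess error is at most*
$$C\left(\sqrt{\frac{L+\log(1/\beta)}{n}}+\frac{\ell^9L\sqrt q}{\varepsilon n}\right), \tag{2}$$
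*where $C$ is a universal constant.*

*Proof.* See Appendix B. We outline the argument next. ∎

An example influences Gipo through $J$, and possibly also as an anchor. Its weight in $J$ is one, which costs $\varepsilon/2$ in privacy. Its weight as an anchor is of order $1/\varepsilon$, which costs a constant. It becomes an anchor with probability only $O(\varepsilon)$, and this reduces the second cost to $\varepsilon/2$.

For accuracy, Theorem 1 says that the final pseudo rewards are close to a noisy encoding of one good hypothesis. Each voter recovers that hypothesis from its own block at a fast rate, and therefore so does the vote.

**Corollary 1.** *There is an $\varepsilon$-private learner for one query that attains excess error $\alpha$ from*
$$n=\tilde O\left(\frac{d}{\alpha^2}+\frac{d}{\alpha\varepsilon}\right)$$
*examples, with probability at least $1-\beta$ and $\tilde O(n/\varepsilon)$ oracle calls. With $\varepsilon=\gamma$, it is $\gamma$-uniformly stable. Here $\tilde O$ hides factors polylogarithmic in $d$, $K$, $1/\alpha$, $1/\varepsilon$, and $1/\beta$.*

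*Proof.* Run Gipo with $q=1$ and $\delta=\varepsilon/(nK)$. With probability $1/n$, replace its answer by a uniformly random label. This adds at most $1/n$ to the error, so the sample size follows from (2).

Let $p$ and $p'$ be the probabilities that Gipo gives some answer on two neighbors. Since $p\le e^\varepsilon p'+\delta$ and $1+\varepsilon\le e^\varepsilon$,
$$\Big(1-\frac1n\Big)p+\frac1{nK}\le e^\varepsilon\Big[\Big(1-\frac1n\Big)p'+\frac1{nK}\Big].$$
Thus the learner is $\varepsilon$-private. Finally, $(\varepsilon,0)$-close variables are within $1-e^{-\varepsilon}\le\varepsilon$ in total variation. ∎

### 5.3 Discussion

For binary classes with $d\ge2$ and sufficiently small $\alpha$ and $\varepsilon$, private prediction requires $\Omega(d/\alpha^2+d/(\alpha\varepsilon))$ examples. The first term is needed without privacy, and the second is due to Dwork and Feldman (2018). Dagan and Feldman (2020) proved the corresponding bound for stability. So both parts of Corollary 1 are optimal up to logarithms. The known bounds for one private query, without logarithms, compare as follows.

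| | Sample size | Oracle-efficient |
|---|---|---|
| Dwork and Feldman (2018) | $d/(\alpha^3\varepsilon)$ | Yes |
| Dagan and Feldman (2020) | $\min\{d/(\alpha^2\varepsilon),\ d/\alpha^2+d^2/(\alpha\varepsilon)\}$ | No |
| Li et al. (2025) | $d/\alpha^2+d/(\alpha\varepsilon)$ | No |
| Corollary 1 | $d/\alpha^2+d/(\alpha\varepsilon)$ | Yes |

When $\varepsilon\ge\alpha$, a private prediction costs only logarithmic factors in data and polynomial factors in computation, relative to weighted ERM.

Our logarithmic factors and constants are large, and enumeration has smaller ones. We do not claim that the dependence on $q$ is optimal.

## 6 Related Work

Kveton et al. (2019) introduced pseudo rewards whose number grows linearly with the history, and attached them to observed contexts. Kveton et al. (2020) used Gaussian pseudo rewards in generalized linear bandits. Buzaglo and Hazan (2026) and Voitovych et al. (2026) showed that Gaussian perturbations of observed contexts yield oracle-efficient online learning, when the contexts are i.i.d. or smoothed. Privacy instead requires stability for every sample and every query.

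Beimel et al. (2015) reduced agnostic private learning to the realizable case by relabeling the data with the exponential mechanism. Nandi and Bassily (2020) applied this to prediction. We take the use of a small subsample from Dagan and Feldman (2020), and the separate privacy accounting for that subsample from Li et al. (2025). Our contribution is the replacement of the exponential mechanism by lines 2 to 9 of Gipo, which also protect the anchors. Bassily et al. (2018) gave an efficient voting method, whose agnostic guarantee involves a constant multiple of the best error. Naor et al. (2023) and Yan (2026) improved the dependence on $q$ under assumptions on the queries or the class, with higher powers of $d$.

Neel et al. (2019) and Block et al. (2024) designed oracle-efficient private learners by perturbing the objective. They release a hypothesis, and they need small separator sets and public data, respectively.

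Several of our tools are standard. Lemma 2 rests on the gradient formula for a Gaussian-smoothed maximum (Abernethy et al., 2014). Lemma 3 is an offset bound for a finite class, as in Liang et al. (2015). Feeding back a noisy mean until a distribution concentrates resembles stochastic localization (Eldan, 2013).

## 7 Conclusions

We showed that agnostic learning with private or uniformly stable predictions reduces efficiently to weighted ERM, with a sample size that is optimal up to logarithms. The reduction keeps the variance of its garbage proportional to the weight of its signal, which lets the signal grow at a fixed cost per doubling.

Three questions remain open. We do not know whether the logarithmic factors can be removed, even inefficiently. Our accuracy proof works for any $r\ge1$, and many refits are needed only in the privacy proof, so fewer oracle calls may suffice. Finally, the privacy proof needs an exact oracle, and it would be useful to tolerate approximate optimization.

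## A Proof of Theorem 1

Let $J^*=\max_hJ(h)$. At the end of round $t$, the matrix $f$ is an average over some fits. Let $\bar J$ be the average of $J$ over the same fits, and define
$$\Omega_t=J^*-\bar J+w_tV(f).$$
For $t=0$ we use the single fit in line 2, so $\Omega_0=0$. Our goal is to bound $\mathbb E[\Omega_T]$.

Fix $t\ge1$ and condition on everything before round $t$. Let $g$ and $\bar J$ be the values of $f$ and $\bar J$ at that time. Write $w=w_t$ and $\tau=\sqrt{Bw}$, so that $u=wg+\tau G$. Since $w=2w_{t-1}$, we have $\Omega_{t-1}=J^*-\bar J+wV(g)/2$. Let
$$\Psi(h)=J(h)+\langle u,z(h)\rangle,\qquad M(s)=\mathbb E[F(wg+sG)].$$
Note that $\max_h\Psi(h)=F(u)$ and $\mathbb E[F(u)]=M(\tau)$.

### Effect of the Outer Pseudo Rewards

We apply (1), Lemma 3 in Appendix C, and $\mathbb E\langle G,g\rangle=0$. For any $s>0$, this gives
$$\mathbb E\Big[\max_h\,\langle wg+sG,z(h)\rangle\Big]\le w\|g\|^2+\frac w2V(g)+\frac{s^2L}{w}. \tag{3}$$
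A maximum is at least the average over the fits that form $g$. Therefore,
$$M(\tau)\ge\bar J+w\|g\|^2. \tag{4}$$
From $J\le J^*$, inequality (3) with $s=2\tau$, and (4),
$$M(2\tau)-M(\tau)\le\Gamma,\qquad\text{where }\Gamma=\Omega_{t-1}+4BL. \tag{5}$$

Now let $h$ be any random hypothesis, which may depend on $u$. We write $J(h)=F(u)-(F(u)-\Psi(h))-\langle u,z(h)\rangle$. Then (4), and (3) with $s=\tau$, give
$$\mathbb E[J^*-J(h)]\le\Omega_{t-1}+BL+\mathbb E[F(u)-\Psi(h)]. \tag{6}$$

### Effect of the Inner Pseudo Rewards

Let $f_k$ be the value of $f$ after inner step $k$, and let $f_0$ be its value in line 5. Let $h_k$ be drawn uniformly from the fits that form $f_k$. Define
$$D_k=\mathbb E[F(u)-\Psi(h_k)],\qquad V_k=\mathbb E[V(f_k)].$$
Line 5 computes a single maximizer of $\Psi$, so $D_0=V_0=0$.

Fix $k\in[t]$. By lines 7 and 8, $h_k=\mathrm{fit}(u+w_kf_{k-1}+\Xi)$, where $\Xi$ has independent $\mathcal N(0,2bw_k)$ entries. The matrix $\Xi$ is independent of $u$ and of the fits that form $f_{k-1}$. We compare $h_k$ with the average of those fits, take expectations, and use $\mathbb E\langle\Xi,f_{k-1}\rangle=0$. This yields
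$$-D_k+w_k\,\mathbb E\langle f_{k-1},f_k\rangle+\mathbb E\langle\Xi,z(h_k)\rangle\ge-D_{k-1}+w_k\,\mathbb E\|f_{k-1}\|^2 .$$
Since $2\langle f_{k-1},f_k\rangle\le\|f_{k-1}\|^2+\|f_k\|^2$, it follows that
$$2D_k+w_k(V_k-V_{k-1})\le2D_{k-1}+2\,\mathbb E\langle\Xi,z(h_k)\rangle. \tag{7}$$

We bound the last term next. By the definition of $F$, we have $\Psi(h_k)+2\langle\Xi,z(h_k)\rangle\le F(u+2\Xi)$. By independence, $u+2\Xi$ has the same distribution as $wg+\sqrt{\tau^2+8bw_k}\,G$. Hence
$$2\,\mathbb E\langle\Xi,z(h_k)\rangle\le D_k+M\big(\sqrt{\tau^2+8bw_k}\big)-M(\tau).$$
Let $\theta=4bw_k/\tau^2=w_k/(T^2w)$. Then $\theta\le1$ and $\sqrt{\tau^2+8bw_k}\le(1+\theta)\tau$. The function $M$ is convex and even, and thus non-decreasing on $[0,\infty)$. By convexity and (5),
$$M\big(\sqrt{\tau^2+8bw_k}\big)-M(\tau)\le M((1+\theta)\tau)-M(\tau)\le\theta\,\Gamma .$$
We substitute these bounds into (7), divide by $w_k=2w_{k-1}$, and obtain
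$$\frac{D_k}{w_k}+V_k\le\frac{D_{k-1}}{w_{k-1}}+V_{k-1}+\frac{\Gamma}{T^2w}.$$
Now we sum over $k\in[t]$ and multiply by $w=w_t$. Since $t\le T$,
$$D_t+w_tV_t\le\Gamma/T. \tag{8}$$

### Combining the Rounds

We apply (6) to $h_t$, add $w_tV_t$ to both sides, and use (8). Then we remove the conditioning. Since $T\ge2$,
$$\mathbb E[\Omega_t]\le\Big(1+\frac1T\Big)\mathbb E[\Omega_{t-1}]+3BL .$$
Starting from $\Omega_0=0$, we get $\mathbb E[\Omega_T]\le3(e-1)TBL\le6TBL$. ∎

## B Proof of Theorem 2

If $m=0$, the answers are constant, and (2) exceeds one for a large enough $C$. So assume that $m>0$. Then $\varepsilon n/24\le m\le\varepsilon n/12$. It follows that $n\ge1/\varepsilon$, and thus $T=O(\ell)$. The number of oracle calls is $1+T+rT(T+1)/2+N=O(T^2n/\varepsilon)$.

We use three known results.

**Fact 1** (Bun and Steinke, 2016). Consider a sequence of releases. Each is a function of the input and of the earlier releases, plus independent spherical Gaussian noise of a fixed standard deviation. Fix two inputs. Suppose that, for all values of the earlier releases, the two values of the $i$-th function are within $\mu_i$ standard deviations in Euclidean norm. Let $\mu^2=\sum_i\mu_i^2$. Then the two sequences are $(\mu^2/2+\mu\sqrt{2\ell},\,e^{-\ell})$-close. In particular, they are $(2\mu\sqrt\ell,\,e^{-\ell})$-close if $\mu\le1\le\ell$.

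**Fact 2** (Bun et al., 2015). Suppose that an algorithm is $(1,\delta')$-private on samples of size $m$, and that $n\ge2m$. Running it on $m$ draws with replacement from a sample of size $n$ is $(6m/n,\ e^{6m/n}(4m/n)\delta')$-private.

**Fact 3** (uniform convergence; Shalev-Shwartz and Ben-David, 2014, Chapter 26). Suppose that a class of $\{0,1\}$-valued functions has at most $e^{2L}$ patterns on any $n$ points, where $L\ge1$. With probability at least $1-\beta$, all its empirical means on $n$ i.i.d. points are within $O(\sqrt{(L+\log(1/\beta))/n})$ of their expectations.

### Privacy

Let $s_k=\sqrt{bw_k}$. For all $k\le T+1$, we have $s_k\le\sqrt{Bw_k}\le\sigma$ and $w_k\le\sigma^2/B\le\sigma$. We call the matrices in lines 4, 7, and 9 *releases*. Their number is $(T+1)(T+2)/2\le2T^2$.

**A guarded algorithm.** For the analysis only, we add two guards.

- Let $\bar f=\mathbb E_G[z(\mathrm{fit}(u+v+s_kG))]$. If the average in line 8 is farther than $1/s_k$ from $\bar f$, it is replaced by $\bar f$.
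- If a release has an entry larger than $3\sigma\sqrt\ell$ in absolute value, the algorithm stops and answers 1 to all queries.

The expected distance between the average in line 8 and $\bar f$ is at most $\sqrt{m/r}$. Changing one $G_i$ changes that distance by at most $\sqrt{2m}/r$. By McDiarmid's inequality, with probability at least $1-e^{-\ell}$, the distance is at most
$$(1+\sqrt\ell)\sqrt{m/r}\le2\varepsilon\sqrt\ell\le1/\sigma\le1/s_k .$$
An entry triggers the second guard only if a standard normal variable exceeds $2\sqrt\ell$ in absolute value, which has probability at most $e^{-\ell}$. Therefore, on any input, some guard is triggered with probability at most
$$2T^2(mK+1)e^{-\ell}\le\eta,\qquad\text{where }\eta=2T^2nKe^{-\ell}.$$

We now analyze the guarded algorithm. We treat the sample that defines $J$ and the anchors as two separate inputs. We fix all matrices $G_i$ in line 8, and the randomness of the party that asks the queries. Closeness is preserved when we later average over them.

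**Composition.** Fix two inputs. Suppose that, for some $\Delta\ge1$ and any common earlier releases, the two values of $f$ after guarded line 8 are within $\Delta/s_k$. In lines 2 and 5, the two values of $f$ are always within $\sqrt{2m}$. This is at most $\Delta/s_0$, because $s_0^2\le2^{-T-1}\varepsilon^{-2}\le1/(2\varepsilon n)$.

So every release with weight $w_k$ uses a matrix $f$ that changes by at most $\Delta/s_{k-1}$. Its noise has standard deviation at least $s_k$. Its ratio in Fact 1 is thus at most $w_k\Delta/(s_{k-1}s_k)=\sqrt2\Delta/b$. Over all releases,
$$\mu\le\frac{2T\Delta}{b}=\frac{\varepsilon\Delta}{12\sqrt\ell}. \tag{9}$$

**Changing one example in $J$.** The anchors are fixed, and $F$ changes by at most one everywhere. Since $z(\mathrm{fit}(\cdot))$ is the gradient of $F$ almost everywhere, Lemma 2 shows that $\bar f$ changes by at most $1/s_k$. By the first guard, we can take $\Delta=3$. Then $\mu\le\varepsilon/(4\sqrt\ell)$ by (9). The answers depend on $J$ only through the releases, so they are $(\varepsilon/2,e^{-\ell})$-close by Fact 1.

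**Changing one anchor.** Now $J$ is fixed and anchor $j$ changes. For any matrix $U$, the value $F(U)$ changes by at most $2\max_c|U_{j,c}|$. We apply Lemma 2 with $U=u+v+s_kG$.

By the second guard, all entries of $u+v$ are at most $6\sigma\sqrt\ell$ in absolute value. Moreover, $\mathbb E[\exp(G_{j,c}^2/4)]=\sqrt2$, so $\mathbb E[\max_cG_{j,c}^2]\le4\log(\sqrt2K)\le4\ell$. The root mean square change in $F(U)$ is therefore at most
$$2\big(6\sigma\sqrt\ell+2s_k\sqrt\ell\big)\le16\sigma\sqrt\ell=2/\varepsilon .$$
By Lemma 2 and the first guard, we can take $\Delta=4/\varepsilon$. So the releases have $\mu\le1/(3\sqrt\ell)$.

Given the releases, anchor $j$ affects only one voter. Each vector of vote counts thus changes by at most $\sqrt2$ in norm, and the $q$ noisy vectors together have $\mu\le\sqrt{2q}/\nu\le1/(3\sqrt\ell)$. The releases and the votes combined have $\mu\le1/(2\sqrt\ell)$. By Fact 1, the answers are $(1,e^{-\ell})$-close.

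**Changing both.** By Fact 2 and $m\le\varepsilon n/12$, changing one example in the sample from which the anchors are drawn gives $(\varepsilon/2,e^{-\ell})$-close answers. We move between two neighbors by changing first $J$ and then the source of the anchors. This shows that the guarded algorithm is $(\varepsilon,3e^{-\ell})$-private.

Removing the guards changes the probability of any event by at most $\eta$. Since
$$3e^{-\ell}+(1+e^\varepsilon)\eta\le10T^2nKe^{-\ell}=\delta,$$
Gipo is $(\varepsilon,\delta)$-private.

### Accuracy

We analyze Gipo without the guards. Fix $S$, and let $f$ and $h$ be as in Theorem 1. Let $w=w_{T+1}=\sigma^2/B$ and
$$\kappa=\sigma^2/w^2=B/w=(768\,T^3\ell)^2=O(\ell^8).$$
Both terms in Theorem 1 are non-negative, and $w_T=w/2$. Therefore,
$$\mathbb E[\mathrm{err}_S(h)]\le\min_{h'\in\mathcal H}\mathrm{err}_S(h')+\frac{6TBL}{n},\qquad\mathbb E[V(f)]\le12T\kappa L. \tag{10}$$

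**The voters agree with $h$ on their anchors.** Fix block $i$ and condition on everything before line 9. Let $\hat f$, $\hat z$, and $\hat G$ be the restrictions of $f$, $z(g_i)$, and the matrix $G$ in line 9 to the rows in $I_i$. Let $V^{(i)}=|I_i|-\|\hat f\|^2$, so that $\sum_iV^{(i)}=V(f)$.

The pseudo reward of voter $i$ is at least the average pseudo reward of the fits that form $f$. That is, $\langle w\hat f+\sigma\hat G,\hat z-\hat f\rangle\ge0$. By (1) applied to the block, this is equivalent to
$$\frac w4\|\hat z-\hat f\|^2\le\frac w2V^{(i)}+\Big[\sigma\langle\hat G,\hat z-\hat f\rangle-\frac w4\|\hat z-\hat f\|^2\Big].$$
By Lemma 3, the expectation of the bracket is at most $2\sigma^2L/w$. Thus $\mathbb E\|\hat z-\hat f\|^2\le2V^{(i)}+8\kappa L$.

Let $X_i$ be the number of anchors in block $i$ on which $g_i$ and $h$ disagree. Its average over the draw of $h$ is
$$|I_i|-\langle\hat f,\hat z\rangle=\tfrac12\big(V^{(i)}+\|\hat z-\hat f\|^2\big).$$
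We sum over the blocks, remove the conditioning, and apply (10). This gives
$$\sum_{i=1}^N\mathbb E[X_i]\le\frac32\mathbb E[V(f)]+4N\kappa L\le(18T+4N)\kappa L. \tag{11}$$

**The voters agree with $h$ on the sample.** Pairs of hypotheses have at most $e^{2L}$ disagreement patterns on $S$. Fix a pattern that covers a fraction $\rho$ of $S$, and let $X$ be the number of anchors in block $i$ that it covers. Then $X$ is binomial, and
$$\mathbb E[e^{-X}]=\big(1-(1-e^{-1})\rho\big)^{|I_i|}\le e^{-|I_i|\rho/2}.$$
By Jensen's inequality, the expected maximum of $|I_i|\rho/2-X$ over all patterns is at most $2L$. Since $|I_i|=m/N$, we get $\mathbb E[\mathrm{dis}_S(g_i,h)]\le(2\,\mathbb E[X_i]+4L)N/m$. Together with (11),
$$\frac1N\sum_{i=1}^N\mathbb E[\mathrm{dis}_S(g_i,h)]\le\frac{(36T+8N)\kappa L+4NL}{m}=O\Big(\frac{\ell^9L\sqrt q}{\varepsilon n}\Big). \tag{12}$$

**The vote agrees with $h$.** Suppose that fewer than $N/4$ voters disagree with $h$ at a query $x$. Then $h(x)$ leads every other label by at least $N/2$ votes. The noise overturns this lead with probability at most $Ke^{-N^2/(16\nu^2)}\le Ke^{-\ell}\le1/n$. By Markov's inequality, the error of Gipo given $S$ is at most
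$$\mathbb E[\mathrm{err}(h)]+\frac4N\sum_{i=1}^N\mathbb E[\mathrm{dis}(g_i,h)]+\frac1n. \tag{13}$$

By Fact 3 and a union bound, with probability at least $1-\beta$ over $S$, all values of $\mathrm{err}$ and $\mathrm{dis}$ are within $O(\sqrt{(L+\log(1/\beta))/n})$ of their empirical versions. On this event, we substitute (10) and (12) into (13). Since $TB=O(\ell^5/\varepsilon)$, this proves (2). ∎

## C Two Properties of Gaussian Garbage

**Lemma 2.** *Let $F$ and $F'$ be maxima of finitely many affine functions on $\mathbb R^{m\times K}$. Let $U=u+sG$, for a fixed matrix $u$ and $s>0$. Then*
$$\big\|\mathbb E[\nabla F(U)]-\mathbb E[\nabla F'(U)]\big\|\le\frac1s\sqrt{\mathbb E\big[(F(U)-F'(U))^2\big]} .$$

*Proof.* The function $\phi=F-F'$ is Lipschitz. So Gaussian integration by parts gives $\mathbb E[\nabla\phi(U)]=\mathbb E[G\phi(U)]/s$. For any matrix $A$ with $\|A\|=1$, the variable $\langle A,G\rangle$ is standard normal. By the Cauchy–Schwarz inequality, $\mathbb E[\langle A,G\rangle\phi(U)]\le\sqrt{\mathbb E[\phi(U)^2]}$. The claim follows by maximizing over $A$. ∎

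**Lemma 3.** *Let $\mathcal Z$ be a set of at most $e^L$ matrices, let $f$ be a fixed matrix, and let $w,s>0$. Then*
$$\mathbb E\Big[\max_{z\in\mathcal Z}\ s\langle G,z-f\rangle-\frac w2\|z-f\|^2\Big]\le\frac{s^2L}{w}.$$

*Proof.* Let $Y_z$ be the expression in the maximum, and let $\lambda=w/s^2$. Then
$$\mathbb E[e^{\lambda Y_z}]=\exp\Big(\frac{\lambda^2s^2-\lambda w}{2}\|z-f\|^2\Big)=1 .$$
By Jensen's inequality, $\lambda\,\mathbb E[\max_zY_z]\le\log\sum_z\mathbb E[e^{\lambda Y_z}]\le L$. ∎
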